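# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: RELAXATION CAN CREATE MORE LOCAL SOLUTIONS THAN THERE ARE BRANCHES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A program with $m$ vanishing constraints splits into $2^m$ branches. If the objective is strongly convex and the constraint functions are affine, there is at most one local solution per branch. Such programs are commonly solved by relaxing the constraints, and we ask whether the relaxed problem inherits the bound $2^m$. For the standard relaxation, it does not for any $m\ge2$. The same holds for every nontrivial relaxation in which each vanishing constraint is replaced by $C^2$ inequalities with linearly independent active gradients: a strongly convex quadratic objective can then have $(7/4)^{\lfloor m/4\rfloor}2^m$ local solutions or more. Among monotone relaxations, smooth or not, exactly the L-shaped ones keep the bound $2^m$.

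We also give upper bounds for the standard relaxation with $C^\infty$ data. They hold near a solution satisfying the special linear independence condition and the strong second-order sufficient condition, with nonzero multipliers for the strictly switched-off constraints. The perturbed and relaxed problem then has at most $6^m$ stationary points. It has exactly one if the relaxation parameter exceeds a constant times the squared size of the perturbation. Under the usual second-order sufficient condition in place of the strong one, the solution set of the relaxed problem can be homeomorphic to any nonempty compact semialgebraic set.

**Key words:** mathematical program with vanishing constraints, relaxation, number of local solutions, second-order conditions, sensitivity.

**AMS subject classifications.** 90C26, 90C30, 90C31, 90C33

## 1 Introduction

This paper is about the family of problems

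$$\begin{array}{ll}\text{minimize}& f(\sigma,x)\\ \text{subject to}& H_i(\sigma,x)\ge0,\quad G_i(\sigma,x)H_i(\sigma,x)\le t,\ \ i=1,\dots,m,\end{array}\tag{1.1}$$

where $f:\mathbf R^d\times\mathbf R^n\to\mathbf R$ and $G,H:\mathbf R^d\times\mathbf R^n\to\mathbf R^m$ are smooth. We denote this problem by $P(\sigma,t)$. For $t=0$ it is a *mathematical program with vanishing constraints* (MPVC) [2], whose data are perturbed by $\sigma$. Taking $t>0$ removes the degeneracy of the constraints. This is the relaxation studied by Izmailov and Solodov [12] and in [3]. It is the counterpart of the regularization of Scholtes [20] for complementarity constraints, and of the $\varepsilon$-relaxation in topology design [6]. Other schemes are compared in [11].

The feasible set of an MPVC is a union of $2^m$ *branches*, obtained by imposing, for each $i$, either $H_i=0$, or $H_i\ge0$ and $G_i\le0$. Relaxation opens passages between the branches, so one expects it to merge local solutions. The simplest example behaves in just this way.

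**Example 1.1** Let $n=2$, $m=1$, $G=x_1$, $H=x_2$, and $f=(x_1-\sigma)^2+(x_2-\sigma)^2$ with $\sigma>0$.

Problem $P(\sigma,0)$ has two local solutions, $(\sigma,0)$ and $(0,\sigma)$. On the hyperbola $x_1x_2=t$, the objective equals $(x_1+x_2-\sigma)^2$ plus a constant. As $t$ grows, the two local solutions approach each other along the line $x_1+x_2=\sigma$. For $t\ge\sigma^2/4$ only one is left.

Izmailov and Solodov count solutions along both axes of the family (1.1). Near a solution satisfying linear independence and strong second-order conditions, $P(\sigma,0)$ has at most one solution for each branch [12, Section 4.2]. Under further assumptions, $P(0,t)$ has exactly one [12, Theorem 5.4]. This suggests asking what happens when both parameters are present. *Can a relaxed problem have more local solutions than the original problem has branches? Must it have finitely many?*

We are not aware of earlier work on this question. For complementarity constraints, local uniqueness of relaxed solutions is known under various strict complementarity or nondegeneracy assumptions [20, 18, 14]. Lämmel and Shikhman [13] showed that relaxed stationary points can be locally nonunique when some multipliers vanish. Stolpe and Svanberg [21] showed that the path of global solutions of relaxed truss problems can jump. These results do not compare the number of local solutions with the number of branches.

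It turns out that Example 1.1 is misleading. With two vanishing constraints and a strongly convex quadratic objective, the relaxed problem can have five local solutions, and the ratio to $2^m$ can grow exponentially with $m$. No other regular scheme avoids this. On the other hand, for $C^\infty$ data the strong second-order condition, together with linear independence and a mild condition on the multipliers, keeps the number finite. We do not determine the exact growth rate for (1.1): for strongly convex quadratic programs we place it between $2.3$ and $6$ per constraint.

Section 2 recalls the second-order conditions and introduces a model problem. Section 3 contains the lower bounds, and identifies the monotone relaxations that keep the bound $2^m$. Upper bounds and uniqueness are proved in Section 4. Section 5 shows what can happen under the usual second-order sufficient condition.

## 2 Second-Order Conditions and a Model Problem

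Let $\bar x$ be a local solution of $P(0,0)$. Through (2.3), all functions and their $x$-derivatives are evaluated at $(0,\bar x)$. We use the index sets $I_{+0}$, $I_{+-}$, $I_{0+}$, $I_{00}$, $I_{0-}$ of [2], in which the first subscript is the sign of $H_i$ and the second is the sign of $G_i$.

The condition *MPVC-LICQ* requires linear independence of

$$H_i',\ \ i\in I_{0+}\cup I_{00}\cup I_{0-},\qquad G_i',\ \ i\in I_{+0}\cup I_{00}.\tag{2.1}$$

Let $\mathcal L=f-\langle\mu^H,H\rangle+\langle\mu^G,G\rangle$. Under (2.1) there is a unique *MPVC-multiplier* $\mu=(\mu^H,\mu^G)$ [12, Theorem 2.1]. It satisfies $\partial\mathcal L/\partial x=0$, $\mu^H_{I_{00}\cup I_{0-}}\ge0$ and $\mu^G_{I_{+0}}\ge0$, and its remaining components, other than $\mu^H_{I_{0+}}$, are zero.

The *second-order sufficient condition* (SOSC) requires $\frac{\partial^2\mathcal L}{\partial x^2}[\xi,\xi]>0$ for all $\xi\neq0$ such that

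$$\begin{gathered}H'_{I_{0+}}\xi=0,\quad H'_{I_{00}\cup I_{0-}}\xi\ge0,\quad G'_{I_{+0}}\xi\le0,\quad\langle f',\xi\rangle\le0,\\ \langle G_i',\xi\rangle\langle H_i',\xi\rangle\le0,\ \ i\in I_{00}.\end{gathered}\tag{2.2}$$

It makes $\bar x$ a strict local solution [12, Theorem 3.3]. The *strong SOSC* requires the same inequality on the larger set, a subspace, given by

$$H'_{I_{0+}}\xi=0,\qquad\mu_i^H\langle H_i',\xi\rangle=0,\ \ i\in I_{00}\cup I_{0-},\qquad\mu_i^G\langle G_i',\xi\rangle=0,\ \ i\in I_{+0}.\tag{2.3}$$

This is equivalent to imposing [12, (4.32)] on every branch. Together with (2.1), it implies that $P(\sigma,0)$ has at most $2^{|I_{00}|}$ local solutions near $\bar x$ for small $\sigma$.

To treat all relaxation schemes at once, we regard a scheme as a closed set $\Omega\subset\mathbf R^2$ to which each pair $(G_i,H_i)$ is confined. Problem (1.1) corresponds to

$$\Omega_t=\{(g,h)\mid h\ge0,\ gh\le t\},$$

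and we write $V=\Omega_0$. The *model problem* is

$$\text{minimize}\ \ q(x)=\langle A(x-c),x-c\rangle\quad\text{subject to}\quad x=(g_1,h_1,\dots,g_m,h_m)\in\Omega^m,\tag{2.4}$$

with $A$ symmetric positive definite. Let $N(\Omega,m)$ be the supremum, over $A$ and $c$, of the number of its local solutions. If $\Omega$ is a union of two convex sets, as $V$ is, then $N(\Omega,m)\le2^m$.

The model problem with $\Omega=\Omega_1$ reappears in (1.1) at arbitrarily small scales. Take $d=1$ and

$$f(\sigma,x)=\langle A(x-\sigma c),x-\sigma c\rangle,\qquad G_i=g_i,\qquad H_i=h_i.\tag{2.5}$$

Then $\bar x=0$ solves $P(0,0)$ and satisfies MPVC-LICQ and the strong SOSC. For $\sigma>0$ we have $\Omega_{\sigma^2}=\sigma\Omega_1$ and $f(\sigma,\sigma x)=\sigma^2q(x)$. Hence the local solutions of $P(\sigma,\sigma^2)$ are those of (2.4) multiplied by $\sigma$.

The local solutions that we construct survive small changes of the data, in the following sense.

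**Definition 2.1** Let $X\subset\mathbf R^n$ be closed and let $\varphi$ be continuous. A bounded open set $U$ is a *well* of $\varphi$ on $X$ if there is $a\in X\cap U$ such that $\varphi(a)<\varphi(x)$ for all $x\in X\cap\partial U$.

The minimum of $\varphi$ over $X\cap\operatorname{cl}U$ is then attained in $U$, so every well contains a local minimizer. Conversely, all small balls around a strict local minimizer are wells. Convergence of sets is understood below in the sense of Painlevé and Kuratowski.

**Lemma 2.1** *The following assertions hold.*

(a) *Let $U$ be a well of $\varphi$ on $X$. If the closed sets $X_k$ converge to $X$, and the continuous functions $\varphi_k$ converge to $\varphi$ uniformly on $\operatorname{cl}U$, then $U$ is a well of $\varphi_k$ on $X_k$ for large $k$.*

(b) *Let $\psi$ be continuous, and nonnegative on $X$. A well of $\varphi$ on $\{x\in X\mid\psi(x)=0\}$ is a well of $\varphi+k\psi$ on $X$ for large $k$.*

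(c) *If $U_j$ is a well of $\varphi_j$ on $X_j$, $j=1,2$, then $U_1\times U_2$ is a well of $\varphi_1(x^1)+\varphi_2(x^2)$ on $X_1\times X_2$.*

**Proof.** Let $a$ be as in Definition 2.1. For (a), take $a^k\in X_k$ with $a^k\to a$. If the assertion fails, then along a subsequence there are $x^k\in X_k\cap\partial U$ with $\varphi_k(x^k)\le\varphi_k(a^k)$. A limit point $x\in X\cap\partial U$ satisfies $\varphi(x)\le\varphi(a)$, a contradiction.

If (b) fails, there are $x^k\in X\cap\partial U$ with $\varphi(x^k)+k\psi(x^k)\le\varphi(a)$ along a subsequence. A limit point satisfies $\psi(x)=0$ and $\varphi(x)\le\varphi(a)$, again a contradiction.

For (c), take as $a$ a pair of minimizers of $\varphi_j$ over $X_j\cap\operatorname{cl}U_j$. ■

Let $W(\Omega,m)$ be the supremum of the number of pairwise disjoint wells in (2.4). Then

$$N(\Omega,m)\ge W(\Omega,m),\qquad W(\Omega,m+m')\ge W(\Omega,m)\,W(\Omega,m').\tag{2.6}$$

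In the next lemma, quadratic means of degree at most two.

**Lemma 2.2** *Let $\varphi$ and $\psi$ be convex quadratic functions, with $\psi\ge0$ on the closed set $X$. Suppose that $\varphi$ has $\nu$ strict local minimizers on $\{x\in X\mid\psi(x)=0\}$. Let $X'$ be a closed set such that $T_k(X')\to X$ for some invertible affine maps $T_k$ (for instance, $X'=X$).*

*Then some strongly convex quadratic function has $\nu$ pairwise disjoint wells on $X'$.*

**Proof.** Surround the minimizers by small disjoint balls. By Lemma 2.1 (b), these are wells of $\varphi+M\psi$ on $X$ for some $M>0$. By Lemma 2.1 (a), they are wells of $\varphi+M\psi+k^{-1}\|\cdot\|^2$ on $T_k(X')$ for large $k$. It remains to compose this function with $T_k$. ■

In particular, by taking for $\psi$ the squared distance to an affine subspace, we may construct examples on that subspace.

## 3 Lower Bounds

### 3.1 Regular Relaxations

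**Definition 3.1** A set $\Omega\supset V$ is a *regular relaxation* if it does not contain the whole half-plane $\{h\ge0\}$, and it is defined by finitely many $C^2$ inequalities whose active gradients are linearly independent at each point of $\Omega$.

The first requirement only excludes dropping the vanishing constraint altogether. The sets $\Omega_t$, $t>0$, are regular relaxations.

Call a point of $\Omega$ *concave* if, in suitable affine coordinates $(s,y)$ centered at it, $\Omega$ coincides locally with $\{y\le\theta(s)\}$, where $\theta\in C^2$, $\theta(0)=\theta'(0)=0$ and $\theta''(0)=2$. In that case $k^2\theta(s/k)\to s^2$ uniformly on bounded sets. So the images of $\Omega$ under the maps $(s,y)\mapsto(ks,k^2y)$ converge to

$$\Pi=\{(s,y)\mid y\le s^2\}.$$

**Lemma 3.1** *Every regular relaxation has a concave point.*

**Proof.** At a boundary point of $\Omega$, one or two inequalities are active. Choose coordinates centered at this point in which the active functions have positive derivatives with respect to $y$. Then locally $\Omega=\{y\le\theta(s)\}$, where $\theta$ is either a $C^2$ function, or the minimum of two $C^2$ functions that vanish at $0$ with different slopes.

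Suppose that there is no concave point. Then $\theta''(s)\le0$ for small $s\ne0$, since otherwise a shear and a rescaling would exhibit one. A kink of a minimum is concave as well, so $\theta$ is concave near $0$. Thus every point of $\Omega$ has a convex neighborhood in $\Omega$.

By the Tietze–Nakajima theorem, a closed, connected, locally convex subset of $\mathbf R^n$ is convex [22]. The component of $\Omega$ containing $V$ therefore contains $\operatorname{conv}V=\{h\ge0\}$, contrary to Definition 3.1. ■

For $m=2$, the construction below amounts to a quartic polynomial in two variables with five local minima. Such polynomials are known [15], in answer to a question going back to [7]. The idea of confining the minimizers to a hyperbola by a penalty comes from there.

**Theorem 3.1** *Let $\Omega$ be a regular relaxation, or any closed planar set with a concave point.*

*Then for every $m\ge1$,*

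$$N(\Omega,m)\ge W(\Omega,m)\ge\max\Big\{\frac{m+3}{4},\ \Big(\frac74\Big)^{\lfloor m/4\rfloor}\Big\}\,2^m.\tag{3.1}$$

*In particular, $N(\Omega,m)>2^m$ for all $m\ge2$.*

**Proof.** Affine images of $\Omega^m$ converge to $\Pi^m$, so we can apply Lemma 2.2 with $X=\Pi^m$. Put $l=m-1$, and denote the coordinates by $(s,y)$ and $(s_j,y_j)$, $j=1,\dots,l$. Define

$$\ell_j(s,y)=y-(4j-1)s+2j(2j-1),\qquad\varphi=\big(y-(2l+1)^2\big)^2,$$

$$\psi=(s^2-y)+\sum_{j=1}^l(s_j^2-y_j)+\sum_{j=1}^l\big(y_j-\ell_j(s,y)\big)^2.$$

Both $\varphi$ and $\psi$ are convex quadratic functions, and each term of $\psi$ is nonnegative on $\Pi^m$. The zero set $Z$ of $\psi$ in $\Pi^m$ is given by

$$y=s^2,\qquad y_j=s_j^2=(s-2j+1)(s-2j),\quad j=1,\dots,l.$$

So $Z$ has no points with $s$ in one of the gaps $(2j-1,2j)$. It has $2^{l-1}$ points over each endpoint of a gap, and $2^l$ points over every other value of $s$ outside the gaps.

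On $Z$ we have $\varphi=(s^2-(2l+1)^2)^2$. This function of $s$ has strict minima at $\pm(2l+1)$, and it is strictly decreasing on $[0,2l+1]$. Hence the left endpoints $2j-1$ of the gaps are also strict local minimizers among the admissible values of $s$. Since $Z$ has finitely many points over each $s$, all points over these values are strict local minimizers of $\varphi$ on $Z$. Their number is

$$2\cdot2^l+l\,2^{l-1}=\frac{m+3}{4}\,2^m.$$

This proves the first bound. In particular, $W(\Omega,1)\ge2$ and $W(\Omega,4)\ge28$, and the second bound follows from (2.6). ■

Theorem 3.1 applies equally to the regularization of complementarity constraints in [20], whose planar set also has concave points. Combining the theorem with (2.5), we obtain its local form.

**Corollary 3.1** *For each $m$ there is a family* (1.1)*, with a strongly convex quadratic objective and linear $G$ and $H$, with the following properties. The solution $\bar x=0$ of $P(0,0)$ satisfies MPVC-LICQ and the strong SOSC. For every $\sigma>0$, the number of local solutions of $P(\sigma,\sigma^2)$ within distance $O(\sigma)$ of $\bar x$ is at least the right-hand side of* (3.1).

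The threshold $m=2$ is exact.

**Proposition 3.1** *It holds that $N(\Omega_1,1)=2$.*

**Proof.** In view of (3.1), we need only exclude three local solutions. Let $x^*$ minimize $q$ over $\{h\ge0\}$. By convexity, any local solution off the hyperbola equals $x^*$.

The function $q(g,1/g)$, $g>0$, tends to $+\infty$ at both ends, and its critical points are roots of a quartic polynomial. So it has at most two local minimizers, and a global one, to which corresponds a point $z$ of the hyperbola. If there were three local solutions, then $z$ would be one of them, and $x^*$ would lie in $\Omega_1$ off the hyperbola.

In that case the minimizer of $q$ over the convex set $K=\{h>0,\ gh\ge1\}$ is not interior to $K$, since it would then equal $x^*$. Hence it is $z$. Thus $z$ is a local minimizer on both $K$ and $\Omega_1$, which together cover a neighborhood of $z$. This gives $z=x^*$, a contradiction. ■

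### 3.2 Monotone Relaxations

Several schemes in use are not regular. We now drop smoothness, and require instead that decreasing $G_i$, or decreasing $H_i$ towards zero, preserve feasibility.

**Definition 3.2** A *monotone relaxation* is a set $\Omega=\{h\ge0\}\setminus K$, where $K$ is a nonempty open subset of $\{g>0,\ h>0\}$ with $K+\mathbf R^2_+\subset K$. It is *L-shaped* if $K=\{g>\alpha,\ h>\beta\}$ for some $\alpha,\beta\ge0$.

The sets $\Omega_t$, the local regularization of [9], and the scheme of Hoheisel, Kanzow and Schwartz [10] are all monotone. The last one is L-shaped. It was designed for the stationarity properties of its limit points, and the next theorem singles it out on different grounds.

**Theorem 3.2** *Let $\Omega$ be a monotone relaxation.*

*If $\Omega$ is L-shaped, then $N(\Omega,m)=2^m$ for all $m$. Otherwise, $N(\Omega,m)\ge2^{m+\lfloor m/9\rfloor}$ for all $m$.*

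**Proof.** A line of negative slope through a point $a\in K$ meets the coordinate axes at points of $\Omega$, one on each side of $a$. On the intersection of this line with $\Omega$, the nearest point to $a$ on each side is a strict local minimizer of $\|x-a\|^2$. By Lemma 2.2, $W(\Omega,1)\ge2$, and so $W(\Omega,m)\ge2^m$. An L-shaped relaxation is a union of two convex sets, which proves the first assertion.

For the second, by (2.6) it suffices to show that $W(\Omega,1)\ge3$ or $W(\Omega,9)\ge2^{10}$.

*Case 1: $K$ is not convex.* There are $a,b\in K$ and a point $c\notin K$ between them. Then $c\in\Omega$. The line through these points has negative slope, since otherwise $c\ge a$ or $c\ge b$ componentwise. On the intersection of this line with $\Omega$, the function $\|x-c\|^2$ has three strict local minimizers: $c$, the nearest point beyond $a$, and the nearest point beyond $b$. Hence $W(\Omega,1)\ge3$.

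*Case 2: $K$ is convex and its closure is polyhedral.* The recession cone of $\operatorname{cl}K$ is $\mathbf R^2_+$. Since $\Omega$ is not L-shaped, the boundary of $K$ consists of a vertical ray, a horizontal ray, and at least one bounded edge. Let $a$ be the midpoint of such an edge and let $\nu$ be its inner normal, both of whose components are positive.

Put $c=a+M\nu$. For large $M$, the orthogonal projections of $c$ onto the lines of these three edges lie in the relative interiors of the edges. Near each projection, $\Omega$ is contained in the outer half-plane of the edge. So all three are strict local minimizers of $\|x-c\|^2$ on $\Omega$, and $W(\Omega,1)\ge3$.

*Case 3: $K$ is convex and its closure is not polyhedral.* Put $e=(1,1)$ and

$$\delta(a)=\sup\{s\mid a-se\in K\},\qquad a\in\mathbf R^2.$$

This function is finite and concave. Moreover, $\delta(a-se)=\delta(a)-s$, $\delta(a)\le a_2$, and $a-se\in K$ if and only if $s<\delta(a)$.

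The points of differentiability of $\delta$ are dense [19, Theorem 25.5]. If the gradient took only finitely many values, $\delta$ would be the minimum of finitely many affine functions, and $\operatorname{cl}K$ would be polyhedral. So there are points of differentiability $a^1,\dots,a^8$ whose gradients are distinct and different from $(0,1)$. Translating along $e$, we may assume that $\delta(a^j)=0$. Then $a_2^j>0$, since equality in $\delta(a)\le a_2$ forces the gradient to be $(0,1)$. Furthermore,

$$\langle\delta'(a^j),a^i-a^j\rangle>0,\qquad i\ne j.\tag{3.2}$$

Indeed, the weak inequality follows from concavity. In the case of equality, the tangent affine function at $a^j$ would also touch $\delta$ at $a^i$, and the two gradients would coincide.

Fix $\gamma$ such that the line $\{(\gamma-z,z)\mid z\in\mathbf R\}$ meets $K$. Its points belong to $\Omega$ exactly when $z\in E=[0,\alpha]\cup[\beta,\infty)$, for some $0\le\alpha<\beta$. For $M>0$ and $z\in\mathbf R^8$ with $\sum z_i=M$, put $a(z)=M^{-1}\sum z_ia^i$. Consider the affine subspace of $\mathbf R^{18}$ formed by the points

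$$\big((\gamma-z_1,z_1),\dots,(\gamma-z_8,z_8),\ a(z)-se\big),\qquad s\in\mathbf R,$$

and minimize the affine function $s$ on its intersection with $\Omega^9$. The constraints are $z\in E^8$, $s\ge\delta(a(z))$, and $s\le a_2(z)$.

Choose $j$, choose $z_i\in\{0,\beta\}$ for each $i\ne j$, and set $s=\delta(a(z))$. For large $M$, this gives $8\cdot2^7$ distinct points. At each of them $z_j>\beta$, and

$$a(z)=a^j+M^{-1}\sum_{i\ne j}z_i(a^i-a^j)$$

is as close to $a^j$ as we wish. In particular, $s<a_2(z)$, and the point is feasible.

Every nearby feasible $(z',s')$ has $z_i'\ge z_i$ for all $i\ne j$. By (3.2) and upper semicontinuity of the superdifferential [19, Corollary 24.5.1], a supergradient $v$ of $\delta$ at $a(z')$ satisfies $\langle v,a^i-a^j\rangle>0$ for $i\ne j$. If $z'\ne z$, it follows that

$$s'\ge\delta(a(z'))\ge\delta(a(z))+\langle v,a(z')-a(z)\rangle>s.$$

If $z'=z$, then $s'\ge s$. So all these points are strict local minimizers, and $W(\Omega,9)\ge2^{10}$ by Lemma 2.2. ■

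## 4 Upper Bounds under the Strong Second-Order Condition

We return to the family (1.1). For $t=0$, finiteness is obtained by treating one branch at a time. For $t>0$ there are no branches, and we count zeros of the stationarity equations instead. The next lemma is a standard fact about finite map germs (see [8, Chapter VII]). We include its short derivation.

**Lemma 4.1** *Let $\Psi:\mathbf R^l\times\mathbf R^k\to\mathbf R^k$ be $C^\infty$ near the origin, and let*

$$\Psi_a(0,u)=\Psi_a^0(u)+O(\|u\|^{d_a+1}),\qquad a=1,\dots,k,$$

*where $\Psi^0_a$ are homogeneous polynomials of degrees $d_a\ge1$ with no common zero in $\mathbf C^k\setminus\{0\}$.*

*Then there is a neighborhood of $0\in\mathbf R^k$ in which, for every small $\tau$, the equation $\Psi(\tau,u)=0$ has at most $D=d_1\cdots d_k$ solutions.*

**Proof.** By Bézout's theorem, the quotient of $\mathbf R[u]$ by the ideal $(\Psi^0_1,\dots,\Psi^0_k)$ has dimension $D$. Let the monomials $e_1,\dots,e_D$ form a basis of it. In the ring of $C^\infty$ germs in $u$, let $\mathfrak m$ be the maximal ideal and let $J$ be the ideal generated by the $\Psi_a(0,\cdot)$.

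Every form of degree $j$ belongs to $J+\mathfrak m^{j+1}$, up to a combination of those $e_\nu$ that have degree $j$. For large $j$ this gives $\mathfrak m^j\subset J+\mathfrak m^{j+1}$, and so $\mathfrak m^j\subset J$ by Nakayama's lemma. Consequently the $e_\nu$ span the quotient by $J$.

The Malgrange preparation theorem [8, Chapter IV] states that if the $e_\nu$ span the quotient by the components of a $C^\infty$ map germ $\Theta$, then every $C^\infty$ germ has the form $\sum(c_\nu\circ\Theta)e_\nu$, with $c_\nu$ of class $C^\infty$. Apply it to $\Theta(\tau,u)=(\tau,\Psi(\tau,u))$. On one neighborhood of the origin, each of the finitely many monomials in $u$ of degree at most $D$ can then be written as

$$\sum_{\nu=1}^Dc_\nu(\tau,\Psi(\tau,u))\,e_\nu(u).$$

For fixed $\tau$, the coefficients are constant on the solution set. So the restrictions to this set of the polynomials of degree at most $D$ span a space of dimension at most $D$. Since these polynomials interpolate arbitrary values at any $D+1$ points, the set has at most $D$ points. ■

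Define

$$p=|\{i\in I_{00}\mid\mu_i^H=0\}|,\qquad r=|\{i\in I_{0-}\mid\mu_i^H=0\}|+|\{i\in I_{+0}\mid\mu_i^G=0\}|.$$

Upper-level strict complementarity, as defined in [12], means that $p=r=0$. We do not assume it. By a stationary point we mean a Karush–Kuhn–Tucker point.

**Theorem 4.1** *Let $f$, $G$ and $H$ be of class $C^\infty$. Let $\bar x$ be a local solution of $P(0,0)$ satisfying MPVC-LICQ and the strong SOSC, and suppose that $\mu_i^H\ne0$ for all $i\in I_{0+}$.*

*Then there exist a neighborhood $U$ of $\bar x$ and $C>0$ such that the following holds for all small $\sigma$ and all small $t>0$.*

(a) *Problem $P(\sigma,t)$ has a local solution in $U$. Every local solution in $U$ is stationary, and $U$ contains at most $6^p2^r\le6^m$ stationary points.*

(b) *If $p=0$ or $t\ge C\|\sigma\|^2$, then $U$ contains exactly one stationary point.*

**Proof.** We first straighten the constraints. Put

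$$g_i=G_i,\ \ h_i=H_i\ \ (i\in I_{00}),\qquad z_i=H_i\ \ (i\in I_{0-}),\qquad z_i=G_iH_i\ \ (i\in I_{0+}\cup I_{+0}).$$

By (2.1), these functions can be completed by linear functions of $x-\bar x$ to local coordinates $y$. The coordinates depend smoothly on $\sigma$ and vanish at $(0,\bar x)$. Let $F(\sigma,y)$ be the objective in these coordinates. Locally, the constraints of (1.1) become

$$\begin{gathered}(g_i,h_i)\in\Omega_t\ \ (i\in I_{00}),\qquad z_i\ge0\ \ (i\in I_{0-}),\\ 0\le z_i\le t\ \ (i\in I_{0+}),\qquad z_i\le t\ \ (i\in I_{+0}).\end{gathered}\tag{4.1}$$

For $t>0$, the active gradients in (4.1) are linearly independent, and they correspond to positive multiples of those in (1.1). Hence the two descriptions have the same stationary points, and local solutions are stationary.

The set (4.1) converges, as $t\to0$, to the one for $t=0$, on which $y=0$ is a strict local minimizer of $F(0,\cdot)$. By Lemma 2.1 (a), any given neighborhood of $\bar x$ contains a local solution for all small $(\sigma,t)$.

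At $(0,0)$, the partial derivative of $F$ is $\mu_i^H$ with respect to $h_i$, and also with respect to $z_i$ for $i\in I_{0-}$. With respect to the other $z_i$, it is $\mu_i^H/G_i(0,\bar x)$ for $i\in I_{0+}$, and $-\mu_i^G/H_i(0,\bar x)$ for $i\in I_{+0}$. The remaining partial derivatives in $y$ vanish. Call a coordinate *rigid* if its partial derivative is nonzero. By assumption, all $z_i$ with $i\in I_{0+}$ are rigid.

At a nearby stationary point, these derivatives keep their signs. So a rigid $z_i$ equals $0$ if its derivative is positive, and $t$ if it is negative. For a pair $i\in I_{00}$, stationarity reads

$$F_{g_i}=-\lambda_ih_i,\qquad F_{h_i}=\eta_i-\lambda_ig_i,\qquad\eta_ih_i=\lambda_i(t-g_ih_i)=0,\qquad\eta_i,\lambda_i\ge0.\tag{4.2}$$

Here $\lambda_ig_i\ge0$. If $h_i$ is rigid, it follows that $\eta_i>0$, and hence $h_i=0$ and $F_{g_i}=0$.

Thus the rigid coordinates take the same values at all nearby stationary points. Substitute these values into $F$, and denote the result by $\Phi(\sigma,t,u)$, where $u$ collects the other coordinates. Each stationary point gives a stationary point of a *reduced problem*. It has objective $\Phi$, $p$ constraints $(g_i,h_i)\in\Omega_t$, and $r$ bounds of the form $z_i\ge0$ or $z_i\le t$. The other components of $u$ are free.

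We have $\Phi_u(0,0,0)=0$, and we claim that $A=\Phi_{uu}(0,0,0)$ is positive definite. Subtract from $F(0,\cdot)$ its linear part in $y$, and regard the result as a function of $x$. It has zero gradient at $\bar x$, so its Hessian there transforms as a quadratic form. This Hessian differs from $\partial^2\mathcal L/\partial x^2$ only by multiples of $\langle G_i',\xi\rangle\langle H_i',\xi\rangle$, for those $i\in I_{0+}\cup I_{+0}$ for which $z_i$ is rigid. These terms vanish on the subspace (2.3), which is exactly the common kernel of the differentials of the rigid coordinates. The claim now follows from the strong SOSC.

To prove (a), sort the stationary points by their active constraints in the reduced problem. By (4.2), each of the $p$ pairs satisfies one of the systems

$$\Phi_{g_i}=\Phi_{h_i}=0;\qquad\quad h_i=\Phi_{g_i}=0;\qquad\quad g_ih_i-t=g_i\Phi_{g_i}-h_i\Phi_{h_i}=0.\tag{4.3}$$

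Each bound is active or has $\Phi_{z_i}=0$, and the derivatives in the free components vanish. Every choice among these alternatives gives a square system $\Psi(\sigma,t,u)=0$.

Suppose that $j$ pairs use the third system in (4.3). At $(\sigma,t)=0$, their equations have the quadratic leading terms

$$g_ih_i,\qquad g_i(Au)_{g_i}-h_i(Au)_{h_i}.\tag{4.4}$$

Every other equation has a linear leading term, either $u_a$ or $(Au)_a$.

Let $u$ be a common complex zero of the leading terms. If both expressions in (4.4) vanish, then one of $g_i$, $h_i$ is zero, and therefore $g_i(Au)_{g_i}=h_i(Au)_{h_i}=0$. Thus for every component $a$, either $u_a=0$ or $(Au)_a=0$. Hence $\sum_a\overline{u_a}(Au)_a=0$, and so $u=0$.

By Lemma 4.1, the system has at most $4^j$ solutions near zero. Summing over all choices, we obtain at most

$$2^r\sum_{j=0}^p\binom pj4^j2^{p-j}=6^p2^r$$

stationary points.

To prove (b), note that $\langle\Phi_u,u\rangle\le0$ at a stationary point of the reduced problem. Indeed, a pair contributes $-2\lambda_it$ by (4.2), and a bound contributes zero or a nonpositive multiple of $t$. On a small ball, $\Phi(\sigma,t,\cdot)$ is strongly convex with a uniform modulus $\gamma>0$. Therefore

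$$\gamma\|u\|^2\le\langle\Phi_u(\sigma,t,u)-\Phi_u(\sigma,t,0),u\rangle\le\|\Phi_u(\sigma,t,0)\|\,\|u\|.$$

This gives $\|u\|^2\le C_1(\|\sigma\|^2+t^2)$ for some $C_1>0$. If $t\ge2C_1\|\sigma\|^2$ and $t<1/(2C_1)$, then $g_ih_i\le\|u\|^2<t$ for each pair, so no product constraint is active. If $p=0$, there are no such constraints at all.

In both cases, $u$ is a stationary point of a strongly convex function subject to simple bounds. The ball contains at most one such point. ■

Part (b) with $\sigma=0$ strengthens, for $C^\infty$ data, the uniqueness assertion of [12, Theorem 5.4]. Strict complementarity is not needed, and the bound $2^{|I_{0+}|}$ stated after that theorem can be replaced by one. By Corollary 3.1, the exponent $2$ in (b) cannot be increased.

The assumption on $\mu^H_{I_{0+}}$ cannot be omitted. For $n=m=1$, $f=0$, $G=1$ and $H=x$, the other assumptions hold, while every point of $[0,t]$ solves $P(0,t)$.

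Applied to (2.5), Theorem 4.1 gives $N(\Omega_1,m)\le6^m$. Since there are finitely many local solutions, they are all strict, and so $N(\Omega_1,m)=W(\Omega_1,m)$. By (2.6), Fekete's lemma and Theorem 3.1, we arrive at the following.

**Corollary 4.1** *The limit $\kappa=\lim_{m\to\infty}N(\Omega_1,m)^{1/m}$ exists, and $2.3<28^{1/4}\le\kappa\le6$.*

We do not know the value of $\kappa$.

For $t=0$, the bound $2^{|I_{00}|}$ does not involve $r$. The next example shows that, for $t>0$, exponential dependence on $r$ is unavoidable. It uses a deformed cube of the kind surveyed in [4]. (That one multiplicative constraint can make a linear program hard was shown by Matsui [16].)

**Example 4.1** Fix $k\ge1$, and let $X=\Pi\times\mathbf R^{2k}_+$, with coordinates $(s,y)$ and $a_j,b_j$, $j=1,\dots,k$. Consider the affine subspace parameterized by $y,u_0,\dots,u_k$ through

$$s=u_0,\qquad a_j=2u_{j-1}-u_j,\qquad b_j=2-2u_{j-1}-u_j.$$

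On it, define

$$\varphi=(u_0^2-y)+\sum_{j=1}^k8^{-j}a_jb_j+(u_k-1/2)^2.$$

Since $a_jb_j=(1-u_j)^2-(2u_{j-1}-1)^2$, the quadratic part of $\varphi$ is a positive combination of $u_0^2,\dots,u_k^2$. So $\varphi$ is convex.

On $X$, all terms of $\varphi$ are nonnegative. They vanish together exactly when $y=u_0^2$, $u_j=\min\{2u_{j-1},2-2u_{j-1}\}$ for all $j$, and $u_k=1/2$. Each $u_j\in(0,1)$ has two possible predecessors, both in $(0,1)$, so there are $2^k$ such points. By Lemma 2.2, some strongly convex quadratic function has at least $2^k$ local minimizers on $\Omega_1\times\mathbf R^{2k}_+$.

Define $f$ from this function as in (2.5). Write each of the $2k$ nonnegativity constraints as a vanishing constraint with $G_i=-1$. The assumptions of Theorem 4.1 hold at $\bar x=0$, with $|I_{00}|=p=1$ and $r=2k$. For every $\sigma>0$, problem $P(\sigma,0)$ has at most two local solutions, whereas $P(\sigma,\sigma^2)$ has at least $2^k$.

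## 5 Relaxation without the Strong Second-Order Condition

Under the assumptions of Theorem 4.1, multiple solutions require a perturbation of the data. We now show that, under SOSC alone, they can occur for one fixed problem and for every $t>0$.

In this section $G_i=g_i$, $H_i=h_i$, there is no parameter $\sigma$, and $f$ is a quadratic form on $\mathbf R^{2m}$ such that

$$f(x)>0\qquad\forall\,x\in V^m\setminus\{0\}.\tag{5.1}$$

Since $V^m$ is a cone, $\bar x=0$ is the only local solution of the MPVC. It satisfies MPVC-LICQ with $\mu=0$. The cone (2.2) is $V^m$, so (5.1) is precisely SOSC.

**Proposition 5.1** *For each $m\ge2$ there is a quadratic form satisfying* (5.1) *such that, for every $t>0$, the relaxed problem has at least $(7/4)^{\lfloor(m-1)/4\rfloor}2^{m-1}$ local solutions.*

**Proof.** By Theorem 3.1, some function $q(x)=\langle A(x-c),x-c\rangle$ has that many disjoint wells on $\Omega_1^{m-1}$. Add a pair $(g_0,h_0)$, and put

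$$f=M\big((g_0-h_0)^2-g_0h_0\big)+\langle A(x-h_0c),x-h_0c\rangle,\qquad M>0.$$

On $V^m$, the first term is at least $M(g_0^2+h_0^2)$, which gives (5.1).

The function $(g_0-h_0)^2+1-g_0h_0$ is nonnegative on $\Omega_1$, and vanishes there only at $(1,1)$. By Lemma 2.1 (b), for large $M$ the form $f$ has the required number of disjoint wells on $\Omega_1^m$. The case of general $t$ follows by multiplying by $\sqrt t$. ■

Under SOSC, the relaxed solutions lie within $O(\sqrt t)$ of $\bar x$ [12, Theorem 5.1], and in [12, Example 5.1] they fill a segment. Our last result shows that they can have any compact semialgebraic shape. It is a universality theorem in the spirit of Mnëv [17]. The encoding of squares by reciprocals is classical; see, e.g., [1].

**Theorem 5.1** *Let $S$ be a nonempty compact semialgebraic set.*

*Then there exist $m$ and a quadratic form satisfying* (5.1) *such that, for every $t>0$, the set of global solutions of the relaxed problem is homeomorphic to $S$.*

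**Proof.** A compact semialgebraic set is homeomorphic to a finite simplicial complex [5, Theorem 9.2.1]. Realize the complex in the standard simplex by the equations $\prod_{j\in J}v_j=0$, one for each nonface $J$. We may therefore assume that $S$ is defined by finitely many non-strict polynomial inequalities.

Every polynomial can be computed by affine operations and squarings. Suppose that $a$, an affine function of the variables introduced so far, is to be squared. Adding a constant, we may assume that $a>0$ over $S$. Introduce three new variables by

$$a\alpha=1,\qquad(a+1)\beta=1,\qquad(\alpha-\beta)\omega=1.$$

These equations determine the new variables uniquely, and imply that $a^2=\omega-a$. Over $S$, all factors in them are positive.

After finitely many such steps, $S$ becomes homeomorphic to a compact set

$$Y=\{v\mid a_i(v)b_i(v)=1,\ i=1,\dots,k;\ \ b_i(v)\ge0,\ i=1,\dots,l\},$$

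where $l\ge k$ and all $a_i$, $b_i$ are affine. Since $Y$ is bounded, we may include among the $b_i$ with $i>k$ all functions $M\pm v_j$, for a large $M$. Put $a_i=0$ for $i>k$, and $a_0=b_0=1$.

Let $\hat a_i(e,v)$ and $\hat b_i(e,v)$ be the linear functions obtained by multiplying the constant terms by a new variable $e$. With $m=l+1$, let $L\subset\mathbf R^{2m}$ be the image of the injective linear map

$$(e,v)\mapsto\big(\hat a_i(e,v),\hat b_i(e,v)\big)_{i=0,\dots,l}.$$

Define

$$f(x)=\operatorname{dist}(x,L)^2-\sum_{i=0}^kg_ih_i.$$

On $V^m$ we have $g_ih_i\le0$, so $f\ge0$. If $f(x)=0$ there, then $x\in L$ and $e^2=g_0h_0=0$. The inequalities $h_i\ge0$ now give $\pm v_j\ge0$ for all $j$, so $x=0$. This proves (5.1).

On $\Omega_t^m$ we have $f\ge-(k+1)t$. Equality holds exactly at the feasible points of $L$ with $g_ih_i=t$ for $i=0,\dots,k$. For $i=0$ this means that $e=\sqrt t$. The remaining conditions then say that $v/\sqrt t\in Y$. Since $Y$ is nonempty, these points form the set of global solutions, and this set is homeomorphic to $Y$. ■
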